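# An elementary proof of the consistency conditions for likelihood penalization in large Gaussian sensor arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns source detection by likelihood penalization (LP) with $M$ sensors and $N$ samples, when $M/N\to c\in(0,1)$. The signals and the white noise are complex Gaussian, the number of sources is fixed, and the signal eigenvalues converge. In this setting, Vallet, Loubaton and Mestre derived an almost sure expansion of the log-likelihood, and found penalties for which the first local maximum of the LP cost function is consistent when all sources are detectable. We give a short proof of both results that quotes no theorem of random matrix theory. Unitary transformations bring the observations close to a direct sum of deterministic bidiagonal matrices, each carrying at most one source. One sum-of-squares identity then gives the noise edge, the detectability threshold and the limits of the signal eigenvalues.**

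## I. Introduction

An array of sensors usually has to count the sources it receives before it can locate or separate them. LP methods do so by adding a penalty to the log-likelihood of each candidate number. The best known are the Akaike Information Criterion (AIC) and the Minimum Description Length (MDL) of Wax & Kailath [1]. When the number $M$ of sensors is fixed and the number $N$ of samples grows, MDL is consistent and AIC is not (Zhao et al. [2]). Vallet et al. [3] showed that the situation changes when $M/N\to c\in(0,1)$, for Gaussian data with a fixed number of sources and convergent signal eigenvalues. MDL then fails, whereas a suitable penalty of order $1/M$ succeeds if all sources are detectable. Criteria of the same type were later studied, also for non-Gaussian data, by Bai et al. [4], Chakraborty et al. [5] and Hu et al. [6].

These analyses rest on the limits of the largest sample eigenvalues, which is where the difficulty lies. The transition in these limits was discovered by Baik et al. [7]. Its usual first-order proofs (Baik & Silverstein [8], Paul [9], Benaych-Georges & Nadakuditi [10]) use the transform of a limiting spectral distribution, together with a separate theorem locating the noise eigenvalues. The proof in [3] quotes these limits, the Marcenko-Pastur theorem, the absence of eigenvalues outside its support, and the value of a logarithmic integral.

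The purpose of this paper is to prove Proposition 1 and Corollary 1 of [3], under the same assumptions, without any of these inputs. We use only the unitary invariance of Gaussian vectors, a Chernoff bound, the Borel-Cantelli lemma and two standard singular value inequalities. No spectral distribution or resolvent appears, and repeated, critical or undetectable sources need no additional argument. The method relies on Gaussianity, so it does not recover the non-Gaussian results of [4]–[6].

The tools come from earlier work. Reducing a Gaussian matrix to a sparse, nearly deterministic one is an idea of Trotter [11], which Silverstein [12] applied to the extreme eigenvalues of pure noise. The band reduction that we reprove in Lemma 1 is due to Bloemendal & Virág [13], [14], who used it to study fluctuations near the threshold. Limiting bidiagonal factors of spiked models also appear in Ding & Trogdon [15] and Abi Younes et al. [16]; see Forrester [17] for a survey of the rank-one case. The identity in Lemma 2 is an instance of the classical ground state representation of a Jacobi matrix. Our contribution is the way these tools are combined: at first order the band matrix splits according to the residues of its indices, and the resulting deterministic matrix supplies every limit needed for the likelihood.

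Section II describes the model. Section III establishes the required limits of the sample eigenvalues. Section IV derives the likelihood expansion and the consistency conditions, and section V evaluates them on an example.

## II. Model and statement of the problem

The array receives $K<M$ sources, and the observations are
$$\mathbf y_n=\mathbf A\mathbf s_n+\mathbf v_n\in\mathbb C^M,\qquad n=1,\dots,N.$$
The vectors $\mathbf s_n$ and $\mathbf v_n$ are all independent, centered and circular complex Gaussian, with covariances $\boldsymbol\Gamma$ and $\sigma^2\mathbf I$ respectively, where $\sigma>0$. The matrix $\mathbf A\boldsymbol\Gamma\mathbf A^*$ has rank $K$, and its eigenvalues are $\lambda_{1,N}\ge\dots\ge\lambda_{M,N}$. We put $\mathbf Y_N=[\mathbf y_1,\dots,\mathbf y_N]$ and write $\hat\lambda_{1,N}\ge\dots\ge\hat\lambda_{M,N}$ for the eigenvalues of $\mathbf Y_N\mathbf Y_N^*/N$.

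Throughout the paper, $K$ and $\sigma$ are fixed, $M<N$, and as $N\to\infty$,
$$c_N=\frac MN\to c\in(0,1),\qquad \lambda_{k,N}\to\lambda_k<\infty\quad(k=1,\dots,K).\tag{1}$$
We set $\lambda_k=0$ for $k>K$. Nothing is assumed about the joint distribution of the $\mathbf Y_N$ for different $N$.

For $0\le k<M$, the LP cost function is $\hat J_N(k)=\hat L_N(k)+P_N(k)$, where
$$\hat L_N(k)=\frac1M\sum_{i>k}\log\hat\lambda_{i,N}-\frac{M-k}{M}\log\Big(\frac1{M-k}\sum_{i>k}\hat\lambda_{i,N}\Big)\tag{2}$$
and $P_N(k)$ is a penalty. The classical penalties are
$$P_{\mathrm{AIC},N}(k)=-\frac{k(2M-k)}{MN},\qquad P_{\mathrm{MDL},N}(k)=\frac{\log N}{2}\,P_{\mathrm{AIC},N}(k).$$
As in [3, eq. (14)], the estimator is the first local maximum
$$\hat K=\min\{k\ge0:\hat J_N(k)>\hat J_N(k+1)\},\tag{3}$$
with $\hat K=M-1$ if this set is empty. It is called consistent if, with probability one (w.p.1), $\hat K=K$ for all large $N$.

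The results are expressed through $f(x)=x-\log x$ and
$$\psi(\lambda)=\sigma^2\Big(1+c+\theta+\frac c\theta\Big),\qquad\theta=\max\Big(\frac{\lambda}{\sigma^2},\sqrt c\Big).\tag{4}$$
This is the function $\psi$ of [3]. It equals $\sigma^2(1+\sqrt c)^2$ for $\lambda\le\sigma^2\sqrt c$. Beyond this threshold it equals $(\lambda+\sigma^2)(\lambda+\sigma^2c)/\lambda$ and is strictly increasing. Source $k$ is called detectable if $\lambda_k>\sigma^2\sqrt c$.

## III. Random matrix theory results

In this section we take $\sigma=1$. This loses nothing, since (2) is unchanged when $\mathbf Y_N$ is divided by $\sigma$. We omit the index $N$ from auxiliary matrices.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_k(\cdot)$ for the $k$-th largest singular value. We use the standard inequalities
$$|s_k(\mathbf Z)-s_k(\mathbf T)|\le\|\mathbf Z-\mathbf T\|,\qquad s_k(\mathbf T)\le\|\mathbf T-\mathbf R\|\quad\text{if }\operatorname{rank}\mathbf R<k.\tag{5}$$
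A vector or matrix is called standard if its entries are independent circular complex Gaussian variables of mean 0 and variance 1. The law of the norm of a standard vector of $\mathbb C^n$ is denoted by $\chi_n$.

### A. Reduction to a deterministic matrix

Fix an integer $r>K$ and let $M>r$. Let $\mathbf T$ be the $M\times M$ matrix whose only nonzero entries are
$$T_{ii}=\sqrt{(1+\lambda_{i,N})\frac{N-i+1}{N}}\quad(i\le M),\qquad T_{i+r,i}=\sqrt{\frac{M-r-i+1}{N}}\quad(i\le M-r).\tag{6}$$

**Lemma 1.** *There is a random $M\times M$ matrix $\mathbf Z$, with $Z_{ij}=0$ unless $0\le i-j\le r$, such that $\mathbf Z\mathbf Z^*$ has eigenvalues $\hat\lambda_{1,N},\dots,\hat\lambda_{M,N}$ and $\|\mathbf Z-\mathbf T\|\to0$ w.p.1.*

*Proof:* In an eigenbasis of $\mathbf A\boldsymbol\Gamma\mathbf A^*$ we have $\mathbf Y_N=\mathbf D\mathbf X$, where $\mathbf X$ is standard and $\mathbf D=\operatorname{diag}(\sqrt{1+\lambda_{i,N}})$. We transform $\mathbf X$ as follows, for $i=1,\dots,M$ in turn.

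(a) Apply a unitary map to columns $i,\dots,N$, so that the part of row $i$ in these columns becomes its norm followed by zeros.

(b) If $i+r\le M$, apply a unitary map to rows $i+r,\dots,M$, so that the part of column $i$ in these rows becomes its norm followed by zeros.

Each map is chosen as a measurable function of the vector it reduces. Because of the zeros already created, step $i$ changes only the block $\mathbf G_i$ of entries with both indices at least $i$.

Suppose that $\mathbf G_i$ is standard before step $i$, as is the case for $i=1$. The map (a) depends only on the first row of $\mathbf G_i$, so the other rows remain standard by unitary invariance. The map (b) depends only on the first column of those other rows, so $\mathbf G_{i+1}$ is standard as well. By induction, the final matrix is $[\mathbf B,\mathbf 0]$, where $\mathbf B$ is $M\times M$, vanishes outside $0\le i-j\le r$, and satisfies
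$$B_{ii}\sim\chi_{N-i+1},\qquad B_{i+r,i}\sim\chi_{M-r-i+1},\qquad |B_{ij}|\sim\chi_1\quad(0<i-j<r).$$
The row operations never touch the first $r$ rows, so they commute with $\mathbf D$. Hence $\mathbf Z=\mathbf D\mathbf B/\sqrt N$ has the same singular values as $\mathbf Y_N/\sqrt N$.

If $\xi\sim\chi_n$, then $\mathbb E\,e^{s\xi^2}=(1-s)^{-n}$ for $s<1$. Markov's inequality with $s=1-u^{-2}$ bounds $\mathbb P(\xi\ge u\sqrt n)$ for $u>1$, and $\mathbb P(\xi\le u\sqrt n)$ for $0<u<1$, by
$$e^{-n(u^2-1-2\log u)}\le e^{-n(u-1)^2}.$$
Thus $\mathbb P(|\xi-\sqrt n|>t)\le2e^{-t^2}$. Let $\Omega_N$ be the event that each of the above $\chi_n$ variables is within $2\sqrt{\log N}$ of its own $\sqrt n$. There are at most $(r+1)N$ of them, so $\mathbb P(\Omega_N^c)\le2(r+1)N^{-3}$. By the Borel-Cantelli lemma, w.p.1 the event $\Omega_N$ holds for all large $N$.

The matrix $\mathbf Z-\mathbf T$ is a sum of $r+1$ diagonals, so on $\Omega_N$,
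$$\|\mathbf Z-\mathbf T\|\le(r+1)\max_{i,j}|Z_{ij}-T_{ij}|\le(r+1)\|\mathbf D\|\,\frac{1+2\sqrt{\log N}}{\sqrt N}.\tag{7}$$
The right-hand side tends to 0. ∎

### B. The case of one source

For $\lambda\ge0$, define the bidiagonal operator $\mathbf H_\lambda$ on $\ell^2$ by
$$\mathbf H_\lambda\mathbf x=\big(\sqrt{1+\lambda}\,x_1,\ \sqrt c\,x_1+x_2,\ \sqrt c\,x_2+x_3,\ \dots\big).$$

**Lemma 2.** *For every $\lambda\ge0$, $\|\mathbf H_\lambda\|^2=\psi(\lambda)$.*

*Proof:* Let $\theta=\max(\lambda,\sqrt c)$ and $q=\sqrt c/\theta$. The cross terms cancel in
$$|\sqrt c\,x_j+x_{j+1}|^2+\theta|x_{j+1}-qx_j|^2=\Big(c+\frac c\theta\Big)|x_j|^2+(1+\theta)|x_{j+1}|^2 .$$
Summing over $j\ge1$ gives
$$\psi(\lambda)\|\mathbf x\|^2-\|\mathbf H_\lambda\mathbf x\|^2=(\theta-\lambda)|x_1|^2+\theta\sum_{j\ge1}|x_{j+1}-qx_j|^2.\tag{8}$$
The right-hand side is nonnegative, so $\|\mathbf H_\lambda\|^2\le\psi(\lambda)$.

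If $\lambda>\sqrt c$, then $\theta=\lambda$ and $q<1$, and the right-hand side vanishes for $x_j=q^j$. If $\lambda\le\sqrt c$, then $q=1$. For the vector made of $m$ ones followed by zeros, the right-hand side is at most $2\sqrt c$, while $\|\mathbf x\|^2=m$ is arbitrarily large. In both cases the bound is sharp. ∎

### C. The case of a fixed number of sources

The following limits are known. The point is that all three can be read from (6).

**Theorem 1.** *Under the assumptions of section II, with $\sigma=1$, we have w.p.1*
$$\hat\lambda_{k,N}\to\psi(\lambda_k)\quad\text{for every fixed }k\ge1,\tag{9}$$
$$\frac1M\sum_{i=1}^M\hat\lambda_{i,N}\to1,\qquad\frac1M\sum_{i=1}^M\log\hat\lambda_{i,N}\to\frac{c-1}{c}\log(1-c)-1.\tag{10}$$

*Proof:* Fix $k$ and take $r>\max(k,K)$. The matrix $\mathbf T$ links only indices that are congruent modulo $r$. After reordering the indices, it is therefore a direct sum $\mathbf T_1\oplus\dots\oplus\mathbf T_r$, where the bidiagonal block $\mathbf T_l$ uses the indices $l,l+r,l+2r,\dots$

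Extend $\mathbf T_l$ by zeros. By (6), it converges entrywise to $\mathbf H_{\lambda_l}$. Testing on finitely supported vectors gives $\liminf\|\mathbf T_l\|\ge\|\mathbf H_{\lambda_l}\|$. Moreover, $0\le\mathbf T_l\le\rho_N\mathbf H_{\lambda_l}$ entrywise, where
$$\rho_N^2=\max\Big(1,\ \frac{c_N}{c},\ \frac{1+\lambda_{l,N}}{1+\lambda_l}\Big)\to1,$$
so $\|\mathbf T_l\|\le\rho_N\|\mathbf H_{\lambda_l}\|$. Lemma 2 now gives $\|\mathbf T_l\|^2\to\psi(\lambda_l)$.

Next,
$$\min_{l\le k}\|\mathbf T_l\|\ \le\ s_k(\mathbf T)\ \le\ \max\big(1+\sqrt{c_N},\ \|\mathbf T_k\|,\dots,\|\mathbf T_r\|\big).\tag{11}$$
The lower bound holds because $\|\mathbf T_1\|,\dots,\|\mathbf T_k\|$ are $k$ of the singular values of $\mathbf T$. For the upper bound, set the first row of each of $\mathbf T_1,\dots,\mathbf T_{k-1}$ to zero, a change of rank less than $k$. Each of these blocks is left with two diagonals bounded by $1$ and $\sqrt{c_N}$, so its norm is at most $1+\sqrt{c_N}$, and (5) applies.

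Since $\psi$ is nondecreasing and at least $(1+\sqrt c)^2$, both bounds in (11) tend to $\sqrt{\psi(\lambda_k)}$. Lemma 1 and (5) yield (9).

For (10), note that the entries of $\mathbf T$ are bounded, that $T_{ii}\ge\sqrt{1-c_N}$, and that $\max_{i,j}|Z_{ij}-T_{ij}|\to0$ w.p.1. The matrix $\mathbf Z$ is triangular, with at most $(r+1)M$ nonzero entries. Computing the trace and determinant of $\mathbf Z\mathbf Z^*$ therefore gives two Riemann sums:
$$\frac1M\sum_i\hat\lambda_{i,N}=\frac1M\sum_{i,j}T_{ij}^2+o(1)\to\int_0^1\big[(1-ct)+c(1-t)\big]\,\mathrm dt=1,$$
$$\frac1M\sum_i\log\hat\lambda_{i,N}=\frac1M\sum_i\log T_{ii}^2+o(1)\to\int_0^1\log(1-ct)\,\mathrm dt=\frac{c-1}{c}\log(1-c)-1.$$
In both sums, the $K$ factors $1+\lambda_{i,N}$ contribute only $O(1/M)$. ∎

## IV. Asymptotic behaviour of LP methods

We return to a general $\sigma$, and put
$$g_k=f\Big(\frac{\psi(\lambda_k)}{\sigma^2}\Big)-1,\qquad g_*=f\big((1+\sqrt c)^2\big)-1.$$
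Since $f$ is strictly increasing on $[1,\infty)$, we have $g_1\ge g_2\ge\dots\ge g_*$, and $g_k>g_*$ exactly when $\lambda_k>\sigma^2\sqrt c$.

The next statement is Proposition 1 of [3], which is stated there for $1\le k\le K+1$.

**Proposition 1.** *Under the assumptions of section II, w.p.1, for every fixed $k\ge0$,*
$$\hat L_N(k)=\frac{c-1}{c}\log(1-c)-1+\frac1M\sum_{i=1}^k\Big[f\Big(\frac{\psi(\lambda_i)}{\sigma^2}\Big)-1\Big]+\delta_N+o\Big(\frac1N\Big),$$
*where $\delta_N$ does not depend on $k$ and tends to 0 w.p.1.*

*Proof:* Define $\delta_N=\hat L_N(0)-\frac{c-1}{c}\log(1-c)+1$. It tends to 0 by (10).

Let $u_i$ be $\hat\lambda_{i,N}$ divided by the mean of all the sample eigenvalues. Then $\sum_iu_i=M$, and Theorem 1 gives $u_i\to\psi(\lambda_i)/\sigma^2$ for each fixed $i$. Since (2) is unchanged when the $\hat\lambda_{i,N}$ are replaced by the $u_i$,
$$M\big(\hat L_N(k)-\hat L_N(0)\big)=-\sum_{i\le k}\log u_i-(M-k)\log\Big(1-\frac{\sum_{i\le k}(u_i-1)}{M-k}\Big).$$
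The right-hand side equals $\sum_{i\le k}(u_i-1-\log u_i)+o(1)$, which tends to $\sum_{i\le k}g_i$. It remains to divide by $M$ and to note that $o(1/M)=o(1/N)$. ∎

Taking differences, we obtain w.p.1, for any penalty and every fixed $k\ge1$,
$$M\big(\hat J_N(k)-\hat J_N(k-1)\big)=g_k-M\big(P_N(k-1)-P_N(k)\big)+o(1).\tag{12}$$
Corollary 1 of [3] is the case $K_0=K$ of the following result.

**Corollary 1.** *Under the assumptions of section II, let $K_0$ be the number of detectable sources. Let $\eta>0$, with $\eta<f(\psi(\lambda_{K_0})/\sigma^2)-f((1+\sqrt c)^2)$ if $K_0\ge1$, and take*
$$P_N(k)=-\frac kM\Big(f\big((1+\sqrt c)^2\big)-1+\eta\Big).$$
*Then w.p.1, for all large $N$,*
$$\hat J_N(0)<\dots<\hat J_N(K_0)\quad\text{and}\quad\hat J_N(K_0)>\hat J_N(K_0+1),$$
*so that $\hat K=K_0$. In particular, $\hat K$ is consistent if $\lambda_K>\sigma^2\sqrt c$.*

*Proof:* The right-hand side of (12) tends to $g_k-g_*-\eta$. This limit is positive for $k\le K_0$, and it equals $-\eta$ for $k=K_0+1$. ∎

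**Corollary 2.** *Under the assumptions of section II, with $K\ge1$, the following hold w.p.1 for all large $N$.*

1. *With the MDL penalty, $\hat K=0$.*
2. *With the AIC penalty, $\hat K=K$ if $f(\psi(\lambda_K)/\sigma^2)>1+2c$, and $\hat K<K$ if $f(\psi(\lambda_K)/\sigma^2)<1+2c$.*

*Proof:* For AIC, $M(P_N(k-1)-P_N(k))=(2M-2k+1)/N\to2c$. For MDL this quantity is multiplied by $\frac12\log N$, so (12) tends to $-\infty$. Taking $k=1$ proves the first claim.

For AIC, (12) tends to $g_k-2c$. The inequality $\log(1+x)>x-x^2/2$ for $x>0$ gives
$$g_{K+1}=g_*=c+2\sqrt c-2\log(1+\sqrt c)<2c,$$
so the limit is negative at $k=K+1$. If $g_K>2c$, it is positive for all $k\le K$. If $g_K<2c$, it is negative at $k=K$. ∎

*Remark (the case of equality).* A comment after Corollary 1 of [3] presents $g_K>2c$ as necessary and sufficient for the consistency of AIC. When $g_K=2c$, however, both outcomes are compatible with (1).

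To see this, take $K=\sigma=1$, and let $\lambda^\circ>\sqrt c$ solve $f(\psi(\lambda^\circ))=1+2c$. The event $\Omega_N$ depends only on $\mathbf X$, and every error term above has a deterministic bound on $\Omega_N$, by (7). For each $m\ge1$ there is thus a deterministic $N_m$ such that, when $N\ge N_m$ and $\lambda_{1,N}=\lambda^\circ+1/m$, AIC returns 1 on $\Omega_N$. Choose the $N_m$ increasing, and set $\lambda_{1,N}=\lambda^\circ+1/m$ for $N_m\le N<N_{m+1}$. Then $\lambda_{1,N}\to\lambda^\circ$ and AIC is consistent. The same construction with $\lambda^\circ-1/m$, for large $m$, makes AIC return 0 for all large $N$.

## V. Numerical example

We evaluate the above formulas for the parameters simulated in [3]: $c=0.5$, $\sigma^2=1$, $K=3$, and signal eigenvalues $\sqrt c+4$, $\sqrt c+3$ and $\sqrt c+0.3$. The values below come from (4) and involve no simulation.

| $k$ | 1 | 2 | 3 | $\ge4$ |
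|---|---|---|---|---|
| $\psi(\lambda_k)$ | 6.313 | 5.342 | 3.004 | 2.914 |
| $g_k$ | 3.471 | 2.666 | 0.904 | 0.845 |

By Corollary 1, every $\eta$ with $0<\eta<g_3-g_*\approx0.059$ gives $\hat K=3$ w.p.1 for large $N$. By (12), AIC compares each $g_k$ with $2c=1$, so it eventually returns 2. MDL eventually returns 0.
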